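# The worst-case cost of spike detection by nested linear inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with affine subthreshold dynamics stays silent during a time step exactly when its state lies in a certain convex region. For high-dimensional models, Krishnan et al. (2017) proposed replacing the curved boundary of this region by a hierarchy of flat surfaces, and expected this to be cheaper than bisection.

We determine how many linear inequalities the best such hierarchy evaluates in the worst case, at voltage tolerance $\varepsilon$. Consider a stable, observable, $N$-dimensional model below rheobase, with states in a large cube and a step shorter than half of every intrinsic period. The number is then $\frac12\lfloor N/2\rfloor\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$. A bisection algorithm attains it, and a small probability of error does not lower it. For the hardest model with normalised rates and states we also find the leading term uniformly in $N$.

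**Keywords:** state-space analysis, integrate-and-fire neuron, linear decision tree, bisection, lower bound

## 1 Introduction

A simulator of spiking networks advances each neuron from one checkpoint to the next, and must then decide whether it fired in between. The hybrid scheme (Morrison et al., 2007; Hanuschkin et al., 2010) looks at the voltage at the checkpoint, and can overlook a brief excursion above threshold. Event-driven methods avoid this by root finding (Brette, 2007; D'Haene et al., 2009).

Krishnan et al. (2017) took a geometric route. They propagated the threshold backwards in time and obtained a convex *no-spike region*, whose boundary they wrote in closed form for a two-dimensional model. Where no formula is available they suggested triangulating the boundary (their §2.5) and testing the flat pieces hierarchically. They judged it likely that this would cost less than bisection (their §4).

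General results on convex bodies do not decide the matter. In fixed dimension, approximate membership can be tested in $O(\log(1/\varepsilon))$ steps (Arya et al., 2017), but bisection has the same order. What matters is the leading constant and its growth with the dimension. To our knowledge neither has been determined for this problem.

Here we determine both. Throughout, logarithms are binary and $L=\log(1/\varepsilon)$. Take a fixed stable, observable model of dimension $N\ge2$ below rheobase, with states in a large cube and a step shorter than half of every intrinsic period. The best hierarchy evaluates

$$\tfrac12\lfloor N/2\rfloor L+O(\log L)\tag{1}$$

inequalities in the worst case, and so does a suitable bisection. In this measure of cost the expected saving does not exist at leading order.

For a neuron with many compartments, $N$ need not be small compared with $L$. We therefore also consider the hardest $N$-dimensional model whose dynamical matrix (in units of the step) and states have maximum norm at most one. Uniformly in $N\ge2$, its cost is asymptotic to

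$$\Phi(N,\varepsilon)=\max_{1\le k\le N/2}\ \frac k2\,\log\frac1{(2k)!\,\varepsilon},\tag{2}$$

where $k$ is an integer. For large $N$ this saturates at $(1+o(1))L^2/(16\log L)$.

Section 2 derives (1) and bounds the size of triangulations. Section 3 derives (2), using a leaky integrate-and-fire neuron as the extremal example. Two technical lemmas are proved in the appendices.

## 2 A state-space analysis of flat tests

### 2.1 Idea: looking at the corners of the no-spike region

About $\varepsilon^{-1/2}$ backpropagated thresholds approximate the no-spike region, whatever the dimension. One might hope to search through them with $L/2$ comparisons. But a voltage trace can graze the threshold at $\lfloor N/2\rfloor$ freely chosen times. At such a state several curved sheets of the boundary meet in a corner, and we show that a test must pay $L/2$ comparisons for each sheet.

The argument has four steps:

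I. Construct a corner.

II. Place on it a rapidly oscillating function whose integral over the no-spike region is large.

III. Show that its integral over every simplex is small.

IV. Give an algorithm that performs at most one bisection per voltage peak, without missing peaks that lie close together.

### 2.2 Mathematical preliminaries

We measure time in units of the step. The state $x\in\mathbb R^N$ and the threshold $\theta$ are measured from the equilibrium of the affine dynamics. The voltage is the first coordinate:

$$V(t)=V_x(t)=(\mathrm e^{tA}x)_1,\qquad M(x)=\max_{0\le t\le1}V_x(t).$$

The no-spike region is $\{M<\theta\}$. In this section $N\ge2$, $k=\lfloor N/2\rfloor$, and we assume:

- **(A1)** Every eigenvalue of $A$ satisfies $|\operatorname{Im}\lambda|<\pi$. For a real spectrum this holds at any step length.
- **(A2)** All eigenvalues have negative real part, and $\theta>0$. Thus the constant input is below rheobase.
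- **(A3)** $V_x\equiv0$ only for $x=0$. This can be arranged by discarding directions that do not affect the voltage.

A *flat test* is a finite binary decision tree. Each inner node evaluates one inequality, strict or not, that is affine in $x$. Its coefficients are arbitrary and precomputed. The *cost* is the depth of the tree.

The test has *tolerance* $\varepsilon$ on a set $X$ if, for $x\in X$, it answers "spike" whenever $M(x)\ge\theta$ and "no spike" whenever $M(x)\le\theta-\varepsilon$. It therefore loses no spikes. The voltage and its derivatives at a given time are affine in $x$, so bisection algorithms are particular flat tests.

We need three facts of classical type (cf. Pólya, 1922; Tijdeman, 1971), proved in Appendix A. We write $D=\mathrm d/\mathrm dt$ and count zeros with multiplicity.

**Lemma 1.** *Let $P$ be a real monic polynomial of degree $d$ whose roots satisfy $|\lambda|\le\Lambda$ and $|\operatorname{Im}\lambda|<\pi$. Let $u$ be a real solution of $P(D)u=0$.*

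*(a) On $[0,1]$ we have $P(D)=(D-w_d)\cdots(D-w_1)$, with real analytic $w_j$ depending only on $P$. Put $u_0=u$ and $u_j=(D-w_j)u_{j-1}$. There are positive functions $\mu_j$ with*

$$(\mu_ju_{j-1})'=\mu_ju_j.\tag{3}$$

*Each $u_j$ vanishes identically or has at most $d-1-j$ zeros in $[0,1]$.*

*(b) For $R\ge1$ we have $\max_{|z|\le R}|u|\le C^d\max_{|z|\le1}|u|$, with $C$ depending only on $R$ and $\Lambda$.*

*(c) If $J\subset[0,1]$ is an interval and $t$ lies within $2|J|$ of $J$, then $|u'(t)|\le K\max_J|u|/|J|$. Here $1\le K=2^{O(d^2)}$ depends only on $d$ and $\Lambda$.*

### 2.3 Derivation of the lower bound

#### 2.3.1 A state that grazes the threshold $k$ times

Let $P_A$ be the characteristic polynomial of $A$. By (A3) the voltage traces fill the $N$-dimensional kernel of $P_A(D)$. By Lemma 1(a), any $N$ Hermite interpolation conditions on $[0,1]$ determine exactly one trace.

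Fix $0<t_1<\dots<t_k<1$ and impose $V(t_j)=\theta$ and $V'(t_j)=0$. For odd $N$ also impose $V(0)=\theta$. Then $f=\theta-V$ has at least $N$ zeros.

Apply the factors of $P_A(D)$ successively, obtaining $f_0=f,f_1,\dots,f_N$. By (A2), $f_N=P_A(0)\theta>0$. Rolle's theorem and (3) show that $f_j$ has exactly $N-j$ zeros, and that no zero of $f_{j+1}$ comes after the last zero of $f_j$. By downward induction, each $f_j$ is positive after its last zero. The interior zeros of $f$ are exactly double, so $f\ge0$ on $[0,1]$.

For odd $N$, subtract from $V$ the trace that equals $1$ at time $0$ and has double zeros at the $t_j$. That trace has no further zeros, so it is nonnegative.

In both cases we obtain a state $x_0$ with $V\le\theta$, where equality holds only at the $t_j$ and $V''(t_j)<0$. Let $X$ be a cube containing $x_0$ in its interior. For $x$ near $x_0$ the peak times $t_j(x)$ are smooth, and

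$$M(x)-\theta=\max_j\delta_j(x),\qquad \delta_j(x)=V_x(t_j(x))-\theta .$$

Implicit differentiation in a direction $v$ gives

$$\mathrm d\delta_j(v)=V_v(t_j),\qquad \mathrm d^2\delta_j(v,v)=\frac{V_v'(t_j)^2}{|V_x''(t_j)|}.\tag{4}$$

By interpolation, the $2k$ linear forms $V_v(t_j)$ and $V_v'(t_j)$ are independent.

#### 2.3.2 An oscillating function on the corner

Choose a smooth cutoff $\chi\ge0$, supported near $x_0$, with $\chi(x_0)>0$. Choose a smooth nonzero $b\ge0$ supported in $(1,2)$. For small $\rho>0$ put

$$\phi(s)=\int b(a)\,\mathrm e^{\mathrm ias}\,\mathrm da,\qquad \psi(x)=\chi(x)\prod_{j=1}^k\phi\bigl(\delta_j(x)/\rho\bigr).$$

The function $\phi$ decays rapidly, and

$$\gamma:=\int_{-\infty}^0\phi(s)\,\mathrm ds=\int\frac{b(a)}{\mathrm ia}\,\mathrm da\ne0 .$$

The map $\delta=(\delta_1,\dots,\delta_k)$ is a submersion. It therefore pushes $\chi\,\mathrm dx$ forward to a bounded continuous density, with a value $c_\chi>0$ at the origin. Set $\varepsilon=\beta\rho$, with $\beta>0$ fixed. Rescaling $\delta$ by $\rho$ gives, as $\rho\to0$,

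$$\rho^{-k}\int_{M<\theta}\psi\to c_\chi\gamma^k,\qquad \rho^{-k}\int|\psi|\to c_\chi\|\phi\|_1^k,$$

$$\limsup\ \rho^{-k}\int_{|M-\theta|\le\varepsilon}|\psi|\le2k\beta\,c_\chi\|\phi\|_\infty\|\phi\|_1^{k-1}.$$

Fix $\beta=\beta(k)$ so small that $\beta\|\phi\|_1^k+2k\beta\|\phi\|_\infty\|\phi\|_1^{k-1}\le|\gamma|^k/2$.

Suppose that $p:X\to[0,1]$ differs from the indicator of the no-spike region by at most $\beta$ outside the layer $|M-\theta|\le\varepsilon$. The three estimates imply, for small $\varepsilon$,

$$\Bigl|\int p\,\psi\Bigr|\ge\tfrac13c_\chi|\gamma|^k\rho^k.\tag{5}$$

#### 2.3.3 The contribution of one simplex

The Fourier transform of $\psi$ is

$$\hat\psi(\xi)=\iint\chi(x)\prod_jb(a_j)\,\exp\Bigl(\frac{\mathrm i}{\rho}\sum_ja_j\delta_j(x)-\mathrm i\,\xi\cdot x\Bigr)\,\mathrm dx\,\mathrm da .$$

This is the Fourier transform of a smooth measure on the graph of $(x,a)\mapsto\sum_ja_j\delta_j(x)$, taken at a frequency of length at least $1/\rho$. By (4), the Hessian of that function in the direction $(v,\alpha)$ is

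$$\sum_j\Bigl(a_j\frac{V_v'(t_j)^2}{|V_x''(t_j)|}+2\alpha_jV_v(t_j)\Bigr),$$

which has rank $3k$.

We use the following theorem of Littman (1963). If a smooth hypersurface has at least $r$ nonzero principal curvatures everywhere, then the Fourier transform of a smooth, compactly supported measure on it is $O(|\zeta|^{-r/2})$ at frequency $\zeta$. Hence $\sup|\hat\psi|=O(\rho^{3k/2})$.

The indicator of a simplex $\Sigma$ is a product of $N+1$ indicators of half-spaces. On the support of $\chi$, replace each of these by a trapezoidal function of the normal coordinate, with a plateau of bounded length and ramps of width $\rho^{2k}$. This changes $\int_\Sigma\psi$ by $O(\rho^{2k})$.

At frequency $\omega$ the transform of each trapezoid is $O(\min(1,|\omega|^{-1},\rho^{-2k}\omega^{-2}))$, so its $L^1$ norm is $O(L)$. Fourier inversion in all $N+1$ factors gives, uniformly in $\Sigma$,

$$\Bigl|\int_\Sigma\psi\Bigr|=O\bigl(L^{N+1}\rho^{3k/2}\bigr).\tag{6}$$

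A test of cost $n$ has at most $2^n$ leaves. Up to a null set, the states of $X$ that reach a given leaf form a polytope with at most $n+2N$ facets. Barycentric subdivision splits it into at most $(n+2N)^N$ simplices.

Let $p(x)$ be the probability of the answer "no spike" when the test is drawn from any distribution on tests of cost at most $n$. If $p$ meets the condition for (5), then (5) and (6) give

$$\rho^k=O\bigl(2^n(n+2N)^NL^{N+1}\rho^{3k/2}\bigr),\qquad\text{so}\qquad n\ge\tfrac k2L-O(\log L).\tag{7}$$

This argument is a continuous analogue of the bound on the Fourier $\ell^1$ norm of a Boolean decision tree (Kushilevitz and Mansour, 1993). The logarithms in (6) are those familiar from Lebesgue constants of polyhedra.

### 2.4 A matching bisection algorithm

This subsection uses only (A1).

#### 2.4.1 Signs on a grid

The next lemma adapts the derivative cascade that Ben-Eliezer et al. (2022) use for polynomials.

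**Lemma 2.** *Let $u$ depend affinely on $x$ and satisfy $P(D)u=0$, for a fixed $P$ as in Lemma 1. The signs of $u$ at $n$ given points of $[0,1]$ can be found with $O(d^3\log 2n)$ comparisons.*

*Proof.* For $j=d,\dots,0$ we divide the points into consecutive blocks such that $u_j$ has constant sign ($+$, $0$ or $-$) on the convex hull of each block. One block suffices for $u_d=0$.

On a block for $u_j$, the function $\mu_ju_{j-1}$ is monotone by (3). Two binary searches therefore split the block into at most three blocks for $u_{j-1}$. A block actually splits only if its hull contains an isolated zero of $u_{j-1}$, so each stage adds at most $2d$ blocks. There are $d$ stages, each with $O(d^2)$ blocks. ∎

#### 2.4.2 One bisection per peak

Call $[a,b]$ a *bracket* if $V'(a)>0\ge V'(b)$. One comparison halves a bracket. Between the left ends of two disjoint brackets $V'$ has at least two zeros. Hence $m\ge1$ disjoint brackets in $[0,1]$ imply, by Lemma 1(a),

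$$2m-1\le\#\{\text{zeros of }V'\text{ in }[0,1]\}\le N-1.\tag{8}$$

For later use we work on a closed interval $I\subset[0,1]$ and let an approximation $q$ of $V$ guide the search. We assume that $q$ is affine in $x$ and that $P(D)q=0$, for a fixed $P$ as in Lemma 1 with $P(0)=0$. We also assume that on $I$

$$|V'-q'|\le\eta/2,\qquad|V''|\le B.$$

Fix an integer $S\ge1$, and put $\sigma=2^{-S}$ and $\kappa=1/(8dK)$.

**Algorithm.**

1. Mark the endpoints of $I$.
2. For every newly marked point $c$, add to a grid the points $c\pm\sigma(1+\kappa)^i$, $i\ge0$, that lie in $I$. Find the signs of $q'-\eta$ and $q'+\eta$ at these points by Lemma 2.
3. Look for grid points $a<b$ with $q'(a)>\eta$ and $q'(b)<-\eta$, such that $[a,b]$ meets no stored bracket. If there are none, stop.
4. Halve the bracket $[a,b]$ $S$ times. Store the result, mark its endpoints, and return to step 2.

**Lemma 3.** *If the algorithm stores $m$ brackets, it uses*

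$$mS+O\bigl((m+1)\,d^3(d^2+\log S)\bigr)\tag{9}$$

*comparisons. Some marked point $c$ satisfies $V(c)\ge\max_IV-2B\sigma^2-5K\eta$.*

*Proof.* The stored brackets are disjoint, so the algorithm stops by (8). Each of the at most $2m+2$ marked points contributes $O(dKS)$ grid points. Lemma 2 then gives (9).

Let $t^*$ maximise $q$ on $I$. Let $c$ be a nearest marked point, at distance $r$. Note that $V-q$ varies by at most $\eta/2$ on $I$, which settles the case $r=0$.

If $0<r\le2\sigma$, then $t^*$ is interior and $|V'(t^*)|\le\eta/2$. Taylor's formula gives $V(c)\ge\max_IV-\eta-2B\sigma^2$.

Now let $r>2\sigma$. The interval $(t^*-r,t^*+r)$ lies in $I$ and meets no stored bracket. Consider

$$J_-=[t^*-r/2,\ t^*],\qquad J_+=[t^*,\ t^*+r/2].$$

Their points are at distances between $r/2$ and $3r/2$ from $c$. Hence the grid has no gap longer than $2\kappa r$ in either interval.

The algorithm stopped, so either $J_-$ contains no grid point with $q'>\eta$, or $J_+$ contains none with $q'<-\eta$. The cases are symmetric, and we take the first. By Lemma 1(a), the set $\{q'>\eta\}\cap J_-$ has at most $d$ components. Each has length at most $2\kappa r$.

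Put $\omega=\max_{J_-}(q(t^*)-q)$. Lemma 1(c), applied to $q-q(t^*)$, gives $|q'|\le2K\omega/r$ within distance $r$ of $J_-$. Therefore

$$\omega\le\int_{J_-}\max(q',0)\le\eta+2d\kappa r\cdot\frac{2K\omega}{r}=\eta+\frac\omega2 .$$

Thus $\omega\le2\eta$. Integrating the bound on $q'$ from $t^*$ to $c$ gives $q(c)\ge q(t^*)-4K\eta$, and the claim follows. ∎

If $2B\sigma^2+5K\eta\le\varepsilon/2$, we obtain a test of tolerance $\varepsilon$ for the interval $I$. It answers "spike" exactly when some marked point has $V(c)\ge\theta-\varepsilon/2$.

### 2.5 Final bound and triangulations

Take $I=[0,1]$, $q=V$, $P(\lambda)=\lambda P_A(\lambda)$ and $\eta=0$. On $X$ we have $B=O(1)$, so $S=L/2+O(1)$ suffices. By (8), $m\le k$. Together, (7) and (9) prove:

> **Theorem 1.** Fix a model of dimension $N\ge2$ satisfying (A1)–(A3), and a sufficiently large cube $X$ centred at equilibrium. As $\varepsilon\to0$, the least cost of a flat test of tolerance $\varepsilon$ on $X$ is
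> $$\tfrac12\lfloor N/2\rfloor L+O(\log L).$$
> The bisection algorithm above attains this cost. The lower bound also holds for randomised tests that may answer arbitrarily when $|M-\theta|\le\varepsilon$ and err with probability at most $\beta$ at every other state. Here $\beta>0$ depends only on $N$.

The same estimates bound the size of a triangulated boundary.

**Corollary.** *In the setting of Theorem 1, let $Q$ be a bounded polyhedron, not necessarily convex, that agrees in $X$ with the no-spike region outside the layer $|M-\theta|\le\varepsilon$. Every triangulation of $\partial Q$ has $\Omega(\varepsilon^{-k/2}L^{-N-1})$ simplices. For a suitable $Q$, $O(\varepsilon^{-k/2})$ simplices suffice.*

*Proof.* Almost everywhere, the indicator of $Q$ is a signed sum of the simplices that join the origin to the boundary simplices. The lower bound follows from (5) and (6).

For the upper bound, intersect $X$ with the half-spaces $V_x(t)\le\theta+\varepsilon/2$ at $O(\varepsilon^{-1/2})$ equally spaced times, including $0$ and $1$. Taylor's formula shows that this polytope qualifies if the spacing is a small multiple of $\sqrt\varepsilon$. Move its facets slightly outwards to make it simple. An $N$-polytope with $n$ facets has $O(n^k)$ vertices (McMullen, 1970), and the barycentric subdivision of a simple one has $N!$ simplices per vertex. ∎

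For comparison, the optimal bound for general convex bodies is $O(\varepsilon^{-(N-1)/2})$ faces (Arya et al., 2020).

## 3 Models of unbounded dimension

### 3.1 The class of models

The constants in Theorem 1 depend on the model. To let $N$ grow, we take $X=[-1,1]^N$ and allow any threshold and any matrix with $\|A\|_\infty\le1$. Then (A1) holds, Lemma 1 applies with $\Lambda=1$, and

$$|V^{(j)}(z)|\le\mathrm e^{|z|}\qquad(j\ge0,\ z\in\mathbb C).\tag{10}$$

We may assume $|\theta|\le3$, since otherwise a constant answer is correct. Let $\mathcal C(N,\varepsilon)$ be the largest optimal cost in this class. From now on, implied constants are absolute and $\varepsilon$ is small.

Put $\nu=\min(N,L/\log L)$. The maximiser in (2) satisfies $(2k)!\le2^L$, so it has $k=O(\nu)$. Trying $k=\max(1,\lfloor\nu/4\rfloor)$ then shows that

$$\Phi=\Theta(\nu L).\tag{11}$$

### 3.2 Example: leaky integrate-and-fire neuron with gamma-shaped currents

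Consider the model

$$\dot x_j=\tfrac12(x_{j+1}-x_j),\qquad x_{N+1}=0,\qquad\theta=\tfrac13 .$$

It describes a leaky membrane driven through a chain of $N-1$ synaptic filters. Fix $k\le N/2$ and restrict to states with $x_j=0$ for $j>2k$. Then

$$V(t)=\mathrm e^{-t/2}H(t),\qquad H(t)=\sum_{j<2k}x_{j+1}\frac{(t/2)^j}{j!}.$$

We need explicit dependence on $k$, so we count vertices, following the face-counting idea of Yao and Rivest (1980).

#### 3.2.1 Grazing states

Given $t_1<\dots<t_k$ in $[0,1]$, let $H$ interpolate the value and first derivative of $(\theta-\varepsilon)\mathrm e^{t/2}$ at these times. The remainder is a positive function times $\prod_j(t-t_j)^2$. Hence $V\le\theta-\varepsilon$, with equality at every $t_j$.

The $i$th coefficient of $H$ in Newton's form is at most $\theta\mathrm e^{1/2}2^{-i}/i!$. The $j$th derivative at $0$ of the corresponding basis polynomial is at most $i!/(i-j)!$ in modulus. Summing over $i\ge j$ gives

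$$|x_{j+1}|=2^j|H^{(j)}(0)|\le\theta\mathrm e<1.$$

The state therefore lies in $X$ and must receive the answer "no spike".

Let each $t_j$ range over a grid of spacing $\sigma\le1/(2k)$ in the window $[\frac{2j-1}{2k},\frac jk]$. This gives at least $(2k\sigma)^{-k}$ tuples.

#### 3.2.2 Each tuple needs its own vertex

Take a test of tolerance $\varepsilon$ and cost $n$, and the leaf reached by the state belonging to a tuple. The closure of the set of restricted states reaching this leaf is a polytope in $\mathbb R^{2k}$. It is defined by at most $n+4k$ inequalities, and $M\le\theta$ on it.

The linear function $\sum_jV_x(t_j)$ attains its maximum over this polytope at a vertex $v$, and the maximum is at least $k(\theta-\varepsilon)$. So $u=\mathrm e^{t/2}(\theta-V_v)$ satisfies

$$u\ge0\ \text{ on }[0,1],\qquad u(t_j)\le2k\varepsilon\ \text{ for all }j.$$

Suppose that the same $v$ serves two different tuples. Then $u\le2k\varepsilon$ at $k+1$ times, namely those of the first tuple and one further time from the second. Call them $z_0<z_2<\dots<z_{2k}$, and insert the midpoints $z_1,z_3,\dots,z_{2k-1}$. All consecutive gaps are at least $1/(4k)$, except possibly two adjacent gaps, which are at least $\sigma/2$.

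For even $i$, both exceptional gaps lie on the same side of $z_i$. Hence, for some $a+b=2k-2$ and an absolute constant $C$,

$$\prod_{l\ne i}|z_i-z_l|\ge\frac{\sigma^2}{4}\,\frac{a!\,b!}{(4k)^{2k-2}}\ge\sigma^2C^{-k}.$$

In the divided difference of $u$ at these nodes, the terms with odd $i$ are nonpositive. Also $u^{(2k)}\ge\theta4^{-k}$ on $[0,1]$. It follows that

$$\frac{\theta\,4^{-k}}{(2k)!}\le\sum_i\frac{u(z_i)}{\prod_{l\ne i}(z_i-z_l)}\le\frac{2k(k+1)\,C^k\varepsilon}{\sigma^2}.$$

This is impossible if $\sigma^2=C_1^k(2k)!\,\varepsilon$, with $C_1$ a large absolute constant. For this $\sigma$, different tuples have different vertices, and

$$(2k\sigma)^{-k}\le2^n(n+4k)^{2k}.$$

The last inequality also holds, trivially, if this $\sigma$ exceeds $1/(2k)$.

Choose for $k$ the maximiser in (2). If $n>L^2$, then $n\ge\Phi$. Otherwise we take logarithms and use (11):

$$n\ge\Phi-O(k^2+k\log L)=\bigl(1-O(1/\log L)\bigr)\Phi.\tag{12}$$

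### 3.3 A matching algorithm for every model in the class

If $N\le L^{1/6}$, apply Lemma 3 with $q=V$, $\eta=0$ and $B=\mathrm e$. The cost is at most $\lfloor N/2\rfloor(L/2+O(L^{5/6}))$, which is at most $(1+O(L^{-1/6}))\Phi$.

For $N>L^{1/6}$ the overhead in (9) may be too large. We first pass to short intervals, on which a polynomial of low degree approximates $V$. The following lemma is proved in Appendix B.

**Lemma 4.** *Put $\Delta=\min(N,L)$ and let $s\ge1$ be an integer. With $O(L\log L+s\Delta\log^2L)$ comparisons one finds either a time at which $V>\theta-\varepsilon$, or $O(\Delta\log L)$ dyadic intervals of length $2^{-s}$ outside which $V<\theta$ on $[0,1]$.*

The test has three stages.

**Measuring the curvature.** Take $\lceil L\rceil$ Chebyshev nodes in $[0,1]$. By (10), the interpolant of $V''$ at these nodes has error at most $\varepsilon$. The Lebesgue constant of the nodes is $O(\log L)$. With $O(L\log L)$ comparisons, binary search on the exponent finds $\max(\varepsilon,|V''|)$ at every node to within a factor of two. This yields a number $B\ge\varepsilon$ with

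$$\max|V''|\le B\le L\max\bigl(\varepsilon,\max|V''|\bigr).\tag{13}$$

Let $S$ be the least positive integer with $2B\,4^{-S}\le\varepsilon/4$.

**Localising.** Apply Lemma 4 with $s=\lceil L^{5/6}\rceil$. In its first case, answer "spike".

**Bisecting.** On each remaining interval, let $q$ be the Taylor polynomial of $V$ at the centre, of degree $d-1=\lceil3L/s\rceil$. By (10) we may take $\eta=\varepsilon^2$. Since $K=2^{O(L^{1/3})}$, we have $5K\eta\le\varepsilon/4$. Run the algorithm of Section 2.4.2 on every interval, and answer "spike" exactly when some marked point has $V\ge\theta-\varepsilon/2$. By Lemma 3 this test has tolerance $\varepsilon$.

To bound the cost, we use the fact that a trace with many peaks must be very flat. Let $m$ be the total number of stored brackets, and suppose $m\ge1$. Brackets in adjacent intervals cannot share an endpoint, because of the signs of $V'$ there, so (8) applies.

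A function with $j$ zeros in $[0,1]$, whose $j$th derivative is bounded by $\mathrm e$, is itself bounded by $\mathrm e/j!$. Moreover, step 3 of the algorithm has found a point with $V'>\eta/2$. Hence

$$\frac{\varepsilon^2}{2}<\max|V'|\le\frac{\mathrm e}{(2m-1)!},\qquad\max|V''|\le\frac{\mathrm e}{(2m-2)!}.$$

The first chain of inequalities and $m\le N/2$ give $m=O(\nu)$. The second inequality and (13) give

$$mS\le\frac m2\max\Bigl(0,\ \log\frac1{(2m)!\,\varepsilon}\Bigr)+O(m\log L)\le\Phi+O(\nu\log L).$$

Finally, $\Delta\le\nu\log L$ and $\nu\ge L^{1/6}$. By (9) and Lemma 4, all other comparisons together number $O(\nu L^{5/6}\log^3L)$. By (11) this is $O(\Phi/\log L)$.

### 3.4 Final formula

Combining the upper bound with (12) gives the result.

> **Theorem 2.** For models with $\|A\|_\infty\le1$ and states in $[-1,1]^N$, uniformly in $N\ge2$ as $\varepsilon\to0$,
> $$\mathcal C(N,\varepsilon)=\Bigl(1+O\Bigl(\frac1{\log L}\Bigr)\Bigr)\max_{1\le k\le N/2}\frac k2\log\frac1{(2k)!\,\varepsilon}.$$
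> The neuron of Section 3.2 attains this value. In particular, for $N\ge L$,
> $$\mathcal C(N,\varepsilon)=\bigl(1+o(1)\bigr)\frac{L^2}{16\log L}.$$

For the last statement put $k=aL/\log L$. By Stirling's formula, the expression being maximised is $\bigl(\tfrac12a(1-2a)+o(1)\bigr)L^2/\log L$, uniformly for bounded $a$. The leading coefficient is largest at $a=1/4$.

## 4 Summary and discussion

We have determined, to leading order, how far the flat approximations of Krishnan et al. (2017) can be optimised in the worst case. Under the assumptions of the respective theorems:

- No arrangement of linear inequalities improves on one bisection per voltage peak. For a fixed model, unlimited precomputation saves at most $O(\log L)$ comparisons, even if a small probability of error is accepted.
- A triangulated boundary needs $\varepsilon^{-\lfloor N/2\rfloor/2}$ simplices, up to logarithmic factors, although $O(\varepsilon^{-1/2})$ half-spaces describe the region.
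- With normalised rates and states, further compartments eventually add nothing to the leading term. The limiting cost is one eighth of the roughly $L^2/(2\log L)$ comparisons spent in reading all Taylor coefficients of the voltage to accuracy $\varepsilon$.

These statements count comparisons, and the constants in the error terms may be large. They do not predict running times at a given machine precision. The lower bounds also do not apply to nonlinear operations on the state, such as Newton steps or the closed-form test of Krishnan et al. in two dimensions.

Typical states are much cheaper than the worst case. In the setting of Theorem 1, suppose that states have a bounded density on $X$. Since $M$ is positively homogeneous, the layer $|M-\theta|\le\varepsilon$ has probability $O(\varepsilon)$. For $i=1,2,\dots$, run the bisection test with tolerance $2^{-i}$ at the thresholds $\theta$ and $\theta+2^{-i}$. Stop when the first run answers "no spike" or the second answers "spike". The decision is exact, is reached almost surely, and has mean cost $O(\sum_ii2^{-i})=O(1)$. Bisection thus also achieves a bounded mean cost. How much a tailored hierarchy can lower that constant depends on the distribution of states, and is not decided here.

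## Appendix A: Proof of Lemma 1

**(a)** A real root $\lambda$ contributes the factor $D-\lambda$. A pair $\alpha\pm\mathrm i\omega$ contributes

$$(D-\alpha+w)(D-\alpha-w),\qquad w=-\omega\tan\bigl(\omega(t-\tfrac12)\bigr).$$

The function $w$ is analytic on $[0,1]$ because $|\omega|<\pi$. Equation (3) holds with $\mu_j=\exp(-\int w_j)$. The zero counts follow from Rolle's theorem, by downward induction from $u_d=0$.

**(b)** Let $\lambda_1,\dots,\lambda_d$ be the roots. Newton's interpolation formula gives

$$u(z)=\sum_{j<d}b_jE_j(z),\qquad b_j=\bigl[(D-\lambda_1)\cdots(D-\lambda_j)u\bigr](0),$$

where $E_j(z)$ is the divided difference of $\lambda\mapsto\mathrm e^{\lambda z}$ at $\lambda_1,\dots,\lambda_{j+1}$. Since $|E_j(z)|\le|z|^j\mathrm e^{\Lambda|z|}/j!$,

$$|u(z)|\le\mathrm e^{\Lambda|z|}\sum_{j<d}\frac{(1+\Lambda)^j|z|^j}{j!}\max_{i\le j}|u^{(i)}(0)|.\tag{14}$$

Cauchy's inequality bounds the last maximum by $j!\max_{|z|\le1}|u|$, which proves (b).

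**(c)** Rescale $J$ to $[0,1]$, which only shrinks the roots. Use the maximum norm on this interval and put $\Gamma=\max_{j<d}\|u^{(j)}\|$. The differential equation gives $\|u^{(d)}\|\le(1+\Lambda)^d\Gamma$.

Let $j<d$ and $0<\tau\le1$. By the mean value theorem for finite differences, every subinterval of length $\tau$ contains a point where $|u^{(j)}|\le(2d/\tau)^j\|u\|$. Hence

$$\|u^{(j)}\|\le(2d/\tau)^d\|u\|+\tau\|u^{(j+1)}\|.$$

Taking $\tau=\frac12(1+\Lambda)^{-d}$ gives $\Gamma\le2^{O(d^2)}\|u\|$. Now (14) bounds $u$ on $|z|\le4$, and Cauchy's inequality bounds $u'$ on $[-2,3]$. ∎

## Appendix B: Proof of Lemma 4

We subdivide $[0,1]$ dyadically and discard intervals on which $f=\theta-V$ is certainly positive. The cost is charged to nearby complex zeros, as in analyses of root isolation (Burr and Krahmer, 2012).

**The procedure.** For an interval $I$ with centre $c$ and length $\ell$, put

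$$\|I\|=\max_{j\ge0}\frac{|f^{(j)}(c)|\,(8\ell)^j}{j!}.$$

Cauchy's inequality and the Taylor series give

$$\|I\|\le\max_{|z-c|\le8\ell}|f|,\qquad|f-f(c)|\le\|I\|/15\ \text{ on }I.\tag{15}$$

Starting from $[0,1]$, we examine each interval as follows.

1. If $f(c)<\varepsilon$, stop. This is the first case of the lemma.
2. Find a number $b_I$ with $\|I\|\le b_I\le2\|I\|$.
3. If $f(c)\ge b_I/4$, discard $I$. By (15), $f>0$ on it.
4. Otherwise retain $I$. If $\ell>2^{-s}$, examine its two halves.

**Finding $b_I$.** Let $\hat I$ be the parent of $I$. Within $14\ell$ of the centre of $\hat I$, the Taylor series gives $|f|\le8\|\hat I\|$. Cauchy's inequality on $|z-c|\le12\ell$ then bounds the $j$th term in $\|I\|$ by $8b_{\hat I}(2/3)^j$.

Whether $\|I\|>2^{3-i}b_{\hat I}$ therefore depends only on the terms with $j<2i$, and is decided by $O(i)$ comparisons. Find the least such $i\ge1$ by doubling and binary search, and set $b_I=2^{4-i}b_{\hat I}$. We have $i=O(L)$, because $\|I\|\ge\varepsilon$ and $b_{\hat I}=O(1)$. The cost is

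$$O\Bigl(\bigl(5+\log(\|\hat I\|/\|I\|)\bigr)\log L\Bigr).\tag{16}$$

For $I=[0,1]$, (10) allows an absolute constant in place of $b_{\hat I}$, and the cost is $O(L\log L)$.

**Factorising $f$.** Unless the procedure stops at once, $f(1/2)\ge\varepsilon$. Let $z_0$ maximise $|f|$ on the unit disc. By (10) and Lemma 1(b),

$$|f|\le\mathrm e^{O(\Delta)}|f(z_0)|\quad\text{on }|z-z_0|\le80 .$$

We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α). If $f$ is holomorphic and $|f/f(z_0)|<\mathrm e^T$ on $|z-z_0|\le r$, with $T>1$, then

$$\frac{f'(z)}{f(z)}-\sum_\zeta\frac1{z-\zeta}=O(T/r)\quad\text{on }|z-z_0|\le r/4,$$

where $\zeta$ runs over the zeros in $|z-z_0|\le r/2$. By Jensen's formula there are $O(T)$ such zeros. Thus, on $|z|\le10$,

$$f(z)=\mathrm e^{g(z)}\prod_\zeta(z-\zeta),$$

with $O(\Delta)$ factors and $|g'|=O(\Delta)$.

**Counting.** Define the weight

$$W(I)=\ell\Delta+\sum_\zeta\min\bigl(1,\ \ell/|\zeta-c|\bigr).$$

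Summing a harmonic series shows that any $n$ dyadic intervals of the same length have total weight $O(\Delta\log2n)$.

For $\ell\le1/2$, $t\in I$ and $|z-c|\le17\ell$, the factorisation gives

$$\log\frac{|f(z)|}{|f(t)|}\le O(\ell\Delta)+\sum_\zeta\log\Bigl(1+\frac{18\ell}{|t-\zeta|}\Bigr).\tag{17}$$

The average of the right-hand side over $t\in I$ is $O(W(I))$. With (15), this shows that $\log(\|\hat I\|/\|I\|)\le O(1+W(I))$. By (16), examining $I$ costs $O((1+W(I))\log L)$.

If $I$ is retained, then $0<f(c)<\|I\|/2$. By (15), some $z$ with $|z-c|\le8\ell$ has $|f(z)|>2f(c)$. Either a zero $\zeta$ lies within $\ell$ of $c$, or (17) at $t=c$ gives $1\le O(W(I))$. In both cases $W(I)$ is at least a positive absolute constant.

The number $n$ of intervals retained at any level therefore satisfies $n=O(\Delta\log2n)$, so $n=O(\Delta\log L)$. Examining their halves costs $O(\Delta\log^2L)$. Summing over the $s$ levels proves the lemma. ∎
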